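# Deriving Time from Principles of Actual Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Causality (DC) counts an event as a cause if changing it would prevent the effect or postpone the step at which the effect is computed. We derive this appeal to timing from principles that do not mention time. We consider finite recursive causal models, primitive effects, and definitions in which a cause is a minimal set of events passing some test on interventions. We prove that exactly two tests satisfy five principles: the but-for test and DC. Halpern's modified definition satisfies four of them. The fifth says that an intervention which can be carried out in harmless stages is itself harmless. We then allow tests to consult arbitrary labels on events, and add three principles: asymmetry, an Archimedean condition, and the existence of a label for inert copies. The resulting tests are exactly those that give each label a non-negative real duration (zero for inert copies) and ask whether the effect is prevented or delayed. The causal verdicts determine the durations up to a choice of unit.

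## 1 Introduction

To explain an outcome, or to assign responsibility for it, one must decide which of the events that took place caused it. Structural equation models [16] are the usual language for this question, and many definitions of actual causality have been stated in it, among them Halpern's modified definition HP^m [11]. Such definitions are mostly defended by their verdicts on a few stories. Glymour et al. [9] observed that these stories cover a tiny fraction of the possible models, and Beckers [2] has recently documented how unstable the judgements about them can be. Beckers and Vennekens [3] proposed arguing from general principles instead, and constructed a definition that satisfies theirs. One would also like a converse: a description of *all* definitions that satisfy a list of principles.

This question is particularly pressing for *Dynamic Causality* (DC), introduced by Gladyshev, Alechina, Dastani, Doder and Logan [7]. DC solves the equations in rounds, and asks whether an intervention would stop the effect from being established by the round in which it actually is. This handles both late preemption and switches, but it is not obvious why the number of rounds should have anything to do with causation. The authors support DC by examples, and name the study of general principles as a priority.

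In this paper we show that the rounds are forced. For finite recursive models and primitive effects, we give five principles that are satisfied by exactly two tests of causation, but-for and DC (Theorem 1). None of the principles refers to time, computation or path length, and four of them hold for HP^m. Anyone who accepts all five, and accepts the usual verdict on a single example of preemption, is committed to DC on every model.

We then let a definition use information beyond the equations, in the form of arbitrary labels on events. Under three further principles, we show that labels can affect the verdicts in only one way: each behaves as a real-valued duration, and a cause is something without which the effect would fail or come later (Theorem 2). The durations are unique up to scale. Thus the view that hasteners are causes [4, 15], together with the scale on which hastening is measured, can be recovered from qualitative causal judgements.

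Section 2 fixes the framework, and Section 3 states the principles. Section 4 proves the two theorems and shows that the five basic principles are independent. Section 5 discusses related work and the limits of the results.

## 2 Preliminaries

### 2.1 Causal Models

Fix a non-empty set $\Lambda$ of labels, called *kinds*. Every variable has a finite range with at least two values, and each of its values has a kind. A kind may record, for instance, the physical nature of an event, or whether it is a default. A variable is *pure* if all its values have the same kind. We assume that there are infinitely many variables for every range and every assignment of kinds to its values. Ordinary causal models are the case $|\Lambda|=1$, and we call them *plain*.

We always substitute the context into the equations, so exogenous variables do not appear.

**Definition 1** (Setting)**.** *A setting $M$ is a finite set of variables, with an equation $F_Y$ for each variable $Y$ that gives its value as a function of the others. The variables on which $F_Y$ depends are the parents of $Y$, and we say that $F_Y$ reads them. The parent relation must be acyclic. A variable with a constant equation is a root.*

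We write $M(Y)$ for the value of $Y$ in the unique solution, and $\lambda_M(Y)$ for the kind of that value, also called the kind of $Y$ in $M$. A set $S$ of other variables is *sufficient* for $Y=y$ in $M$ if $F_Y$ returns $y$ whenever the members of $S$ have their values in $M$. "Sufficient for $Y$" means sufficient for $Y=M(Y)$. A variable *copies* $Z$ if it has the range of $Z$ and its equation returns the value of $Z$.

Following [7], we use interventions that keep a variable attached to its parents. The setting $M[X\leftarrow x]$ is obtained by exchanging the values $M(X)$ and $x$ in the output of $F_X$. This operation is undone by $X\leftarrow M(X)$. For $I=\vec X\leftarrow\vec x$, we obtain $M[I]$ by treating the variables of $\vec X$ in topological order. The setting $M[I]$ has the graph of $M$, and the same solution as the usual intervention, which replaces equations by constants. On roots the two operations coincide.

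### 2.2 Definitions of Cause

The but-for, HP^m and DC definitions share an actuality condition and a minimality condition. They differ only in their middle condition, which we isolate.

**Definition 2** (Test)**.** *A test specifies, for every setting $M$, intervention $I$ and variable $E$ not mentioned in $I$, whether $I$ upsets $E$ in $M$. If it does not, $I$ is harmless to $E$. Relative to a test, $\vec X=M(\vec X)$ is a cause of $E=M(E)$ if $\vec X$ is a minimal set on which some intervention upsets $E$.*

A test is an arbitrary relation. We do not assume that it is computable, or invariant under renaming variables.

In the *but-for* test, $I$ upsets $E$ if $M[I](E)\ne M(E)$. In the HP^m test, $I$ upsets $E$ if it changes the value of $E$ when some set of other variables, the *witness*, is held at its values in $M$.

**Definition 3** (Clock)**.** *Let $d:\Lambda\to\mathbb R_{\ge0}$. Put $T_M(Y)=0$ for roots, and otherwise*
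$$T_M(Y)=d(\lambda_M(Y))+\min_S\ \max_{Z\in S}\ T_M(Z),\tag{1}$$
*where $S$ ranges over the sets of parents that are sufficient for $Y$. In the test $\mathrm{DC}_d$, the intervention $I$ upsets $E$ if $M[I](E)\neq M(E)$ or $T_{M[I]}(E)>T_M(E)$.*

For $d\equiv0$ this is the but-for test. For $d\equiv1$ it is DC. Indeed, the computation of [7] assigns a variable one step after a sufficient set has been assigned, so it first assigns $Y$ at step $T_M(Y)+1$. Its computation under $I$ is the computation of $M[I]$.

**Example 1** (Rock-throwing [14])**.** *Suzy and Billy throw rocks at a bottle, and Suzy's hit preempts Billy's. The equations are $ST=BT=1$, $SH=ST$, $BH=BT\wedge\neg SH$ and $BS=SH\vee BH$. With $d\equiv1$, the intervention $ST\leftarrow0$ raises $T(BS)$ from 2 to 3. So Suzy's throw is a DC cause, though not a but-for cause.*

**Example 2** (Switches [10])**.** *An engineer sends a train along one of two tracks that rejoin: $Sw=1$, $LT=Sw$, $RT=\neg Sw$ and $Dest=LT\vee RT$. Under $\mathrm{DC}_d$ she causes the arrival exactly when $LT=1$ has a smaller duration than $RT=1$. Under DC she does not cause it.*

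## 3 Principles

### 3.1 Five Basic Principles

The first two principles are versions of ideas in [3]. Dependence is enough for causation, and a cause must reach its effect through the equations.

**P1** (Dependence)**.** If $M[I](E)\ne M(E)$, then $I$ upsets $E$ in $M$.

**P2** (Production)**.** If an intervention $C\leftarrow c$ on a single variable upsets $E$ in $M$, then at least one of the following holds:

- (i) It upsets a parent of $E$ other than $C$.
- (ii) $C$ is a parent of $E$, and the intervention changes the kind of $C$ or makes some set cease to be sufficient for $E=M(E)$.

The next two concern where the modeller draws the boundary of the model. We say that two settings *agree* if they give the same verdict whenever $I$ and $E$ involve only variables common to both.

**P3** (Background)**.** Let $N$ result from $M$ by deleting a variable that is childless or a root, and substituting its value in the other equations. If this creates no new root, then $M$ and $N$ agree.

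**P4** (Prehistory)**.** Let $N$ result from $M$ by making each root copy a new root of its own, with the same value. If there is one kind that all roots have, both in $M$ and in $M[I]$, then $I$ upsets $E$ in $M$ iff it does so in $N$.

Background permits leaving out side effects and fixed side conditions, as long as no explained event becomes an unexplained one. Prehistory permits making the context explicit as a layer of variables. Its condition on kinds is vacuous for plain models.

**P5** (Composition)**.** Let $k\ge 0$, $M_0=M$ and $M_i=M_{i-1}[I_i]$ for $1\le i\le k$, and suppose that $M_k=M[I]$. If each $I_i$ is harmless to $E$ in $M_{i-1}$, then $I$ is harmless to $E$ in $M$.

Composition matters when causes are used to assign responsibility. Without it, a change that makes a difference to an outcome can be divided into steps none of which does.

**Example 3.** *Add a third thrower to Example 1, so that $BS=SH\vee BH\vee D$ for a root $D=0$. Perform $D\leftarrow1$, then $ST\leftarrow0$, then $D\leftarrow0$. Under HP^m every step is harmless to $BS$. Their net result is $ST\leftarrow0$, which upsets $BS$ with witness $\{BH\}$. So HP^m violates Composition. Under DC, the last step upsets $BS$.*

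### 3.2 Principles for Kinds

The remaining principles are used only for Theorem 2. The first provides for variables that are mere notation. The second is a form of Sartorio's difference-making principle [17, 3].

**P6** (Bookkeeping)**.** There is a kind $o$ with the following property. If a new pure variable of kind $o$ copies $Z$ and replaces $Z$ in all other equations, then the new setting agrees with the old one.

**P7** (Asymmetry)**.** If $C\leftarrow c$ upsets $E$ in $M$ without changing its value, then $C\leftarrow M(C)$ is harmless to $E$ in $M[C\leftarrow c]$.

For a word $w=a_1\cdots a_n\in\Lambda^*$, a *$w$-route* is a sequence of variables $R_0,\dots,R_n$ such that $R_0$ is a root and, for $i\geq 1$, $R_i$ copies $R_{i-1}$ and has kind $a_i$. Its *end* is $R_n$. For the empty word $\epsilon$, a route is just a root.

A *control* is a pure two-valued root, and to *flip* it is to give it its other value. A *$(p,q)$-choice* is a setting consisting of a $p$-route, a disjoint $q$-route, a control and a variable $E$. The variable $E$ copies the end of the first route, or the end of the second if the control is flipped. The two routes carry the same value. We say that $p$ *beats* $q$ if the flip upsets $E$ in some $(p,q)$-choice.

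**P8** (Accumulation)**.** If $p$ beats $q$, then for every word $r$ there is $n\ge1$ such that $p^nr$ beats $q^n$.

That is, an advantage repeated often enough outweighs any fixed handicap. We extend any $d$ to words by summing over their letters.

**Proposition 1.** *(a) Every $\mathrm{DC}_d$ satisfies P1–P5, P7 and P8. It satisfies P6 if $d(o)=0$ for some kind $o$. (b) HP^m satisfies P1–P4.*

*Proof.* (a) An intervention is harmless iff it preserves the value of $E$ and does not increase $T(E)$. This gives P1, P5 and P7.

For P2, suppose that (i) and (ii) fail. Then the parents of $E$ other than $C$ keep their values and are not delayed. If $C$ is a parent, it keeps its kind, and hence its time. Whether or not $C$ is a parent, every sufficient set of parents stays sufficient. So $E$ keeps its value and is not delayed.

For P3, a childless variable affects no other time. If a root $K$ is deleted, then $S$ is sufficient afterwards iff $S\cup\{K\}$ was sufficient before. Since $T(K)=0$ and no new root appears, all times are unchanged, with or without $I$. In P4 all old times increase by $d(a)$, where $a$ is the common kind, again with or without $I$. In P6 the copy has the same time as the original. Finally, (1) shows that $p$ beats $q$ iff $d(p)<d(q)$, which gives P8.

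(b) For P1 use the empty witness. P3 and P4 hold because a childless variable affects nothing, and a root outside $I$ keeps its value whether or not it is in the witness. For P2, suppose that (i) fails. Then the parents of $E$ other than $C$ keep their values under every witness, so $E$ already changes under the empty witness. Hence $C$ is a parent, and the set of all parents ceases to be sufficient for $E=M(E)$. □

## 4 From Principles to Clocks

In Sections 4.1 and 4.2 we fix a test that satisfies P1–P5, and also P6 if $|\Lambda|>1$. We first use the test to compare two ways in which the same event could come about. We then reduce these comparisons to comparisons of routes, which are classified in Sections 4.3 and 4.4.

### 4.1 Comparing Settings

**Lemma 1.** *If no variable of $I$ is an ancestor of $E$, then $I$ is harmless to $E$.*

*Proof.* For a single variable, use Production and induction along the graph. Composition gives the general case. □

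Call a family of settings *parallel* if they have the same variables, the same roots, the same solution and a common topological order. For parallel $M$ and $N$, let $\langle M,N\rangle$ be the setting with a new control that uses the equations of $M$ at the control's current value, and those of $N$ at its other value. Write
$$N\preceq_Y M\quad\text{iff}\quad\text{the flip is harmless to $Y$ in }\langle M,N\rangle,$$
and write $M\sim_YN$ if this holds in both directions.

**Lemma 2.** *The following hold for parallel settings.*

*(a) The relation $\preceq_Y$ does not depend on the choice of control or on its current value, and it is transitive.*

*(b) Suppose that $N\preceq_ZM$ for every parent $Z$ of $Y$ in either setting, and that every set sufficient for $Y$ in $M$ is sufficient for $Y$ in $N$. Then $N\preceq_YM$.*

*(c) If $Y$ and its ancestors have the same equations in $M$ and $N$, then $M\sim_YN$.*

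*(d) The relation $\preceq_Y$ is unaffected by adding to both settings, or deleting from both, a set of variables that does not contain $Y$ and is read by no variable outside the set.*

*Proof.* (a) Let $K_1,\dots,K_k,K$ be distinct new controls, and suppose that $M_i\preceq_YM_{i-1}$ holds with control $K_i$ for each $i$. Build a setting $U$ with all these controls. It uses the equations of $M_k$ if $K$ is flipped, and otherwise those of $M_j$, where $j$ is the number of flipped $K_i$. Deleting controls creates no new root, so Background always permits it.

Flip $K_1,\dots,K_k$ in turn. Each flip is harmless, because deleting the other controls leaves $\langle M_{i-1},M_i\rangle$. Next flip $K$, and then flip each $K_i$ back. These flips are harmless by Lemma 1, because deleting the other controls leaves the flipped one childless. The net result is to flip $K$ alone, which is therefore harmless in $U$ by Composition. Deleting the $K_i$ gives $M_k\preceq_YM_0$ with control $K$.

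The case $k=1$ gives independence of the control, passing through a third variable if necessary. The case $k=2$ then gives transitivity.

(b) Apply Production to the flip of the control $K$. Alternative (i) is excluded by hypothesis. The flip changes no kind, and no value other than that of $K$, so sufficient sets without $K$ stay sufficient. If a sufficient set $S$ contains $K$, then $S\setminus\{K\}$ is sufficient in $M$, hence in $N$, so $S$ stays sufficient. This excludes (ii).

Part (c) follows from Lemma 1. For (d), apply Background to the variables in reverse topological order. □

Fix a non-root $Y$ of $M$. An equation $G$ for $Y$ is *admissible* if it is not constant, reads no descendant of $Y$, and returns $M(Y)$ on the solution of $M$. Let $M^G$ be $M$ with $G$ in place of $F_Y$. These settings are parallel, and we abbreviate $M^G\preceq_YM^H$ to $G\preceq H$. By Lemma 2(b,c),
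$$G\preceq H\quad\text{whenever every set sufficient under $H$ is sufficient under $G$.}\tag{2}$$
For a non-empty set $S$, let $\bigwedge S$ be an equation that returns $M(Y)$ if all members of $S$ have their values in $M$, and a fixed other value otherwise. Define $\bigvee S$ likewise, with "some member" in place of "all members".

**Lemma 3.** *If $G$ and $H$ are admissible and $G$ reads only roots, then $G\preceq H$.*

*Proof.* Suppose first that no variable read by $G$ is an ancestor of $Y$ in $M^H$. Let $H'$ agree with $H$ where $G$ returns $M(Y)$, and with $G$ elsewhere. By (2), $G\preceq H'$.

In $\langle M^H,M^{H'}\rangle$, use Background to delete everything except $Y$, its ancestors and the control. The roots read by $G$ now have no child other than $Y$. Deleting them leaves $Y$ with the non-constant equation $H$, whatever the value of the control. So $H'\preceq H$ by Background and Lemma 1.

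In general, add a new root $D$. The case just proved gives $G\preceq\bigwedge\{D\}\preceq H$. □

The next lemma connects these comparisons to arbitrary interventions.

**Lemma 4.** *Let $I$ be an intervention that does not mention the non-root $Y$ and preserves its value. Let $G$ be admissible, and suppose that no variable of $I$ is an ancestor of $Y$ in $M^G$. If $M[I]\sim_YM[I]^G$, then $I$ is harmless to $Y$ in $M$ iff $M^G\preceq_YM$.*

*Proof.* Let $U=\langle M,M^G\rangle$, and let $f$ be the flip. Applying $I$ to $M$ and to $M^G$ yields the same solution, and so makes the same exchanges of values. Hence $U[I][f]=U[f][I]$, and $U[I]=\langle M[I],M[I]^G\rangle$.

By hypothesis, the steps between $U[I]$ and $U[I][f]$ are harmless in both directions. We can also pass in both directions between $U[f]$ and $U[f][I]$, by performing or undoing $I$ one variable at a time. These steps are harmless by Background and Lemma 1, since deleting the control leaves the graph of $M^G$.

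So each of $U[I]$ and $U[f]$ can be reached from the other by harmless steps. By Composition, $I$ is harmless in $U$ iff $f$ is. By Background, $I$ is harmless in $U$ iff it is harmless in $M$. □

### 4.2 Ages

We now show that routes with the same word are interchangeable, however many of them an equation reads and however it combines them. This is the source of the maximum in (1).

**Lemma 5.** *Suppose that each of the admissible equations $G$ and $H$ reads only the ends of pairwise disjoint $w$-routes. Then $G\sim H$.*

*Proof.* By comparing both equations with one that reads a new $w$-route, we may assume that the routes of $G$ are disjoint from those of $H$. By Lemma 2(d), we may assume that the setting consists of these routes and $Y$.

We may also assume that the ends are pure. This is automatic for plain models. Otherwise append a pure copy of kind $o$ to every route. This replaces $w$ by $wo$ and, by Bookkeeping, does not affect the comparison.

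Let $y=M(Y)$, and let $J$ be an equation that returns $y$ exactly when $G$ or $H$ does. It is admissible, because $G$ and $H$ read disjoint sets. Let $I$ set the variables read by $H$ to values on which $H$ does not return $y$. In $M^J[I]$, the equations $J$ and $G$ have the same sufficient sets. So (2) and Lemma 4 give
$$I\text{ is harmless to $Y$ in }M^J\iff G\preceq J.$$

The same equivalence holds in the setting where every route is cut down to its end, which becomes a root. There $G\preceq J$ by Lemma 3, so $I$ is harmless. Now restore the routes one layer at a time. Prehistory applies at each step: the current roots share a kind, and $I$ changes no root's kind, since it acts only on the pure ends. Hence $I$ is harmless in $M^J$, and $G\preceq J$ there too.

By (2), $J\preceq H$. Thus $G\preceq H$, and the converse follows by symmetry. □

For a non-root $Y$, add a new $w$-route with the range and value of $Y$, and let $[w]$ be the equation that copies its end.

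**Definition 4** (Age)**.** *The variable $Y$ has age $w$ in $M$ if $F_Y\sim[w]$. We write $v\le_Yw$ if $[v]\preceq[w]$.*

Neither notion depends on the routes chosen. Given two choices, Lemma 5 lets us redirect $Y$ to a third that is disjoint from both, and Lemma 2(d) lets us delete the unused variables. For the same reason, the preorder $\le_Y$ depends only on the *event* $Y=M(Y)$, and not on the rest of $M$. We leave the value implicit in the notation. A variable may have several ages. By Lemma 5, a variable whose parents are the ends of disjoint $w$-routes has age $w$.

**Lemma 6.**

*(a) Let $M$ and $N$ be parallel. If $Y$ has age $w$ in $M$ and age $v$ in $N$, then $N\preceq_YM$ iff $v\le_Yw$. If $M\sim_YN$, then $Y$ has the same ages in both.*

*(b) Suppose that $I$ does not mention $Y$ and preserves its value. If $Y$ has age $w$ in $M$ and age $v$ in $M[I]$, then $I$ is harmless to $Y$ iff $v\le_Yw$.*

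*(c) For every word $w$, $\epsilon\le_Yw$.*

*(d) If an event $Z=z$ has kind $b$ and $v\le_Zw$, then $vb\le_Ywb$ for every event $Y=y$ with $Y\ne Z$.*

*Proof.* Part (a) follows by transitivity, since $M^{[u]}\sim_YN^{[u]}$ for every word $u$ by Lemma 2(c). For (b), add a $v$-route by Background and apply Lemma 4 with $G=[v]$. Part (c) is a case of Lemma 3.

For (d), let $Z$ copy the end of a $w$-route in $M$ and the end of a $v$-route in $N$, and give $Y$ the equation $\bigwedge\{Z\}$ in both. Then $N\preceq_YM$ by Lemma 2(b). The variable $Y$ has age $wb$ in $M$ and age $vb$ in $N$, so (a) applies. □

**Lemma 7.** *Let the parents $Z_1,\dots,Z_m$ of a non-root $Y$ be the ends of disjoint routes with words $w_1b,\dots,w_mb$, where $b\in\Lambda$. For a word $w$, put*
$$S=\{Z_i: w_i\le_{Z_i}w\},\qquad L=\{Z_i: w\le_{Z_i}w_i\}.$$
*If $S$ is sufficient for $Y$ and $L$ meets every sufficient set, then $Y$ has age $wb$.*

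*Proof.* By (2), $\bigvee L\preceq F_Y\preceq\bigwedge S$. Add a new $w$-route for each $Z_i$. Call the result $M$, and let $N$ be the parallel setting in which every $Z_i$ copies the end of its new route. Lemmas 6(a) and 2(b) give
$$N^{\bigvee L}\ \preceq_Y\ M^{\bigvee L}\ \preceq_Y\ M\ \preceq_Y\ M^{\bigwedge S}\ \preceq_Y\ N^{\bigwedge S}.$$
By Lemma 5, $Y$ has age $wb$ at both ends of this chain. So all five settings are equivalent at $Y$, and Lemma 6(a) completes the proof. □

Say that $d:\Lambda\to\mathbb R_{\ge0}$ *measures* the test if, for every event $Y=y$ and all words $v,w$, we have $v\le_Yw$ iff $d(v)\le d(w)$.

**Lemma 8.** *Suppose that $d$ measures the test, and that $d(o)=0$ if $|\Lambda|>1$. Then the test is $\mathrm{DC}_d$.*

*Proof.* Call a setting *homogeneous* if, whenever a variable has several parents, they are pure non-roots of one kind. A plain setting becomes homogeneous after one application of Prehistory. If $|\Lambda|>1$, a setting becomes homogeneous when a pure copy of kind $o$ is inserted after every variable. These operations preserve the verdicts of both the test and $\mathrm{DC}_d$. Interventions preserve homogeneity. So we need only consider homogeneous settings.

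We claim that in such a setting $M$ every non-root $Y$ has an age $w_Y$ with
$$d(w_Y)+d(\lambda_M(Y))=T_M(Y).\tag{3}$$
Define words along the graph. For a root put $u_Y=\epsilon$. For a non-root, choose a parent $Z$ whose time equals the min–max in (1), and put $w_Y=u_Z$ and $u_Y=w_Y\lambda_M(Y)$. By induction $d(u_Y)=T_M(Y)$, so (3) holds.

Add to $M$ a new $w_Y$-route for each non-root $Y$. Let $M^*$ be the parallel setting in which every such $Y$ copies the end of its own route. To prove the claim, we show that $M\sim_YM^*$ by induction along the original graph. For roots this is Lemma 2(c).

For a non-root $Y$, let $N$ be $M^*$ with the original equation of $Y$ restored. Every parent $Z$ of $Y$ satisfies $M\sim_ZM^*\sim_ZN$, so $M\sim_YN$ by Lemma 2(b). In $N$, the parents $Z$ of $Y$ are the ends of disjoint $u_Z$-routes.

If there is one parent, $Y$ has age $w_Y$ in $N$ by Lemma 5. If there are several, their words end in a common letter $b$. Write $w_Y=wb$. Since $d$ measures the test, the sets of Lemma 7 consist of the following parents:
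$$S=\{Z:T_M(Z)\le d(w_Y)\},\qquad L=\{Z:T_M(Z)\ge d(w_Y)\}.$$
The number $d(w_Y)$ is the min–max in (1), so $S$ is sufficient and $L$ meets every sufficient set. Hence $Y$ again has age $w_Y$ in $N$. In both cases $N\sim_YM^*$, and the claim follows.

Now consider any $I$ and $E$. If $I$ changes the value of $E$, it upsets $E$ under both tests. If $E$ is a root, $I$ is harmless under both. Otherwise $E$ is a non-root with the same value and kind in $M$ and $M[I]$. Apply the claim to both settings. By Lemma 6(b) and (3), $I$ is harmless iff $T_{M[I]}(E)\le T_M(E)$. □

We need one more construction to find $d$. A *$(p,q)$-race* consists of a $p$-route with end $A$, a disjoint $q$-route with end $B$, and a variable $Y$ with equation $\bigvee\{A,B\}$. To *withdraw* $B$ is to give it another value. After the withdrawal, the equation of $Y$ has the same sufficient sets as $\bigwedge\{A\}$, so $Y$ has age $p$ by (2) and Lemma 5. If $Y$ has age $s$ in the race itself, Lemma 6(b) gives
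$$\text{withdrawing $B$ is harmless to }Y\iff p\le_Ys.\tag{4}$$
If we choose the two roots to be pure of kind $a$, then Prehistory turns a $(p,q)$-race into an $(ap,aq)$-race with the same verdict.

### 4.3 Plain Models

**Theorem 1.** *On plain models, exactly two tests satisfy P1–P5: the but-for test and DC.*

*Proof.* Both satisfy the principles by Proposition 1, and they differ on Example 1.

Conversely, take a test satisfying P1–P5, and identify words with their lengths. By Lemma 6(c,d) and induction on $n$, we have $n\le_Yn+1$ for every event.

In an $(n+1,n)$-race, $Y$ has age $n$. For $n\ge1$ this is Lemma 7 with $w=n-1$. For $n=0$, we have $F_Y\preceq\bigwedge\{B\}$ by (2) and the converse by Lemma 3. So by (4), the withdrawal is harmless iff $n+1\le_Yn$. By Prehistory, the truth of $n+1\le_Yn$ does not depend on $n$.

If this inequality holds for one event, Lemma 6(d) gives it for all events of every other variable. A second application gives it for all events. All words are then equivalent, and $d\equiv0$ measures the test. If it holds for no event, every $\le_Y$ is the usual order on $\mathbb N$, and $d\equiv1$ measures the test. Lemma 8 finishes the proof. □

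**Corollary 1.** *Let a test on plain models satisfy P1–P5.*

*(a) It satisfies Asymmetry, and the engineer in Example 2 is not a cause.*

*(b) If Suzy's throw is a cause in Example 1, the test is DC.*

*(c) If the test satisfies Bookkeeping, or satisfies Background without the restriction on new roots, it is the but-for test.*

*Proof.* Parts (a) and (b) follow from Theorem 1, Proposition 1 and the examples. For (c), we show that DC has neither property. Let $E=A\vee B$ for roots $A=B=1$. Under DC, $A\leftarrow0$ is harmless to $E$. It upsets $E$ once a copy is inserted after $B$, and it becomes harmless again if $B$ is then deleted. □

**Proposition 2.** *None of P1–P5 can be omitted from Theorem 1.*

*Proof.* For each principle we give a third test that satisfies the other four. The verifications are those of Proposition 1.

- Without P1, let every intervention be harmless.
- Without P2, take $d\equiv1$, and let $I$ upset $E$ whenever it changes the value or the time of $E$, in either direction.
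- Without P3, modify Definition 3 so that roots have $T=1$ and other variables have $T(Y)=\min_S\sum_{Z\in S}T(Z)$.
- Without P4, let roots have $T=0$ and other variables have $T(Y)=1+\min_S\sum_{Z\in S}T(Z)$.
- Without P5, take HP^m.

The first test violates P1, and the last violates P5 by Example 3. Under the second, $ST\leftarrow1$ upsets $BS$ in the variant of Example 1 where Suzy does not throw. Under the third and fourth, $A\leftarrow0$ upsets $E=A\vee(B\wedge B')$ when $A,B,B'$ copy three roots with value 1. Both of these interventions are harmless under but-for and DC. □

### 4.4 Durations

**Theorem 2.** *For any non-empty set $\Lambda$ of kinds, a test satisfies P1–P8 if and only if it is $\mathrm{DC}_d$ for some $d:\Lambda\to\mathbb R_{\ge0}$ that takes the value 0. The test determines $d$ up to multiplication by a positive constant.*

*Proof.* Such tests satisfy the principles by Proposition 1. For the converse, we construct a function that measures the test.

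*A common order.* Two equations that copy the ends of disjoint $w$-routes are equivalent. Append a pure copy of kind $o$ to one of the routes. Bookkeeping shows that $w$ and $wo$ are equivalent under every $\le_Y$.

If $Z$ is pure of kind $o$, Lemma 6(d) now shows that $\le_Z$ is contained in $\le_Y$ whenever $Y\ne Z$. So all events of pure variables of kind $o$ have the same preorder, which we denote by $\le$, and it is contained in the preorder of every event. By Lemma 6(d) again, for every event $Z=z$ of any kind $b$,
$$v\le w\ \Longrightarrow\ v\le_Zw\ \Longrightarrow\ vb\le wb.\tag{5}$$

Flipping the control turns $\langle M,N\rangle$ into $\langle N,M\rangle$, so Asymmetry makes $\le$ total. Write $v<w$ if $w\le v$ fails. Since $\le$ is the smallest of the preorders $\le_Y$, we have $v<w$ exactly when $v$ beats $w$.

*Invariance under prefixes.* Consider a $(vo,wo)$-race in which $Y$ and both ends are pure of kind $o$. By Lemma 7 and totality, $Y$ has age $vo$ if $v\le w$, and age $wo$ otherwise. By (4), the withdrawal is harmless iff $v\le w$. Prehistory therefore gives, for every kind $a$,
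$$v\le w\iff av\le aw.\tag{6}$$
By (5) and (6), concatenation is monotone in both arguments. By Lemma 6(c), $\epsilon$ is a least word.

*Real values.* This step is Hölder's classical argument from measurement theory [13]. If all words are equivalent to $\epsilon$, take $d\equiv0$. Otherwise fix a word $e>\epsilon$. By (6), $e^n<e^{n+1}$ for all $n$. Accumulation, with $p=\epsilon$ and $q=e$, shows that every word lies below some power of $e$.

Let $\nu(w)$ be the least $n\ge0$ with $w\le e^n$. Then $e^{\max(\nu(w)-1,0)}\le w\le e^{\nu(w)}$, and so
$$\nu(v)+\nu(w)-2\le\nu(vw)\le\nu(v)+\nu(w).\tag{7}$$
By subadditivity, $d(w)=\lim_n\nu(w^n)/n$ exists. The function $d$ is non-negative and monotone, and $d(e)=1$.

If $vw\le wv$, exchanging adjacent factors gives $v^nw^n\le(vw)^n\le w^nv^n$. If $wv\le vw$, the reverse inequalities hold. In either case, (7) shows that $\nu((vw)^n)$ is within 2 of $\nu(v^n)+\nu(w^n)$. Hence $d(vw)=d(v)+d(w)$, and $d$ is the additive extension of its values on $\Lambda$.

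If $v<w$, Accumulation gives $v^ne<w^n$ for some $n$. Then $nd(v)+1\le nd(w)$, so $d(v)<d(w)$. Thus $v\le w$ iff $d(v)\le d(w)$. In particular, $d(o)=0$.

*Conclusion.* For any event $Z=z$ of kind $b$, (5) now reads
$$d(v)\le d(w)\ \Longrightarrow\ v\le_Zw\ \Longrightarrow\ d(v)+d(b)\le d(w)+d(b).$$
So $d$ measures the test, which is $\mathrm{DC}_d$ by Lemma 8.

Finally, suppose that $\mathrm{DC}_d=\mathrm{DC}_{d'}$. Then $d(p)<d(q)$ iff $p$ beats $q$ iff $d'(p)<d'(q)$. Comparing letters with $\epsilon$ shows that $d$ and $d'$ vanish on the same kinds. Comparing $a^m$ with $b^n$ for all $m,n$ shows that $d(a)/d(b)=d'(a)/d'(b)$ whenever $d(b)>0$. □

## 5 Discussion and Future Work

The idea that hastening is a way of causing is an old one. Bennett [4] discussed the asymmetry between hasteners and delayers, and Paul [15] built the time of the effect into the counterfactual analysis. Lewis [14] counted changes of time in either direction, as does the second test in Proposition 2. Beckers and Vennekens [3] supplement a model with a timing, and temporal structural equation models [8] carry explicit lags. All of these take time as given. DC [7] extracts a timing from the equations by a stipulated procedure, and the recursion (1) is also familiar from the timing analysis of circuits [5]. In our results, the existence of a clock and the form of (1) are conclusions. We know of no earlier derivation of either from principles on causal verdicts.

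The closest work in method is [3], from which we take the names Dependence, Production and Asymmetry. Our formulations differ from theirs: they concern a specified alternative value, and Production constrains only the last step before the effect. Background, Prehistory and Bookkeeping belong to the family of invariance requirements studied by Halpern [12] and Gallow [6]. The NESS, BV and CNESS definitions [1] count each of two symmetric overdeterminers as a cause by itself, whereas but-for and DC do not. By Theorem 1, no test on plain models that reproduces one of these three definitions satisfies P1–P5.

The results can also be read as an impossibility theorem. A natural objection to DC is that inserting a copy of a variable can change a verdict. Corollary 1 shows that, on plain models, this cannot be repaired while keeping P1–P5 and the usual verdict on preemption. Theorem 2 describes the alternative. One may mark some variables as mere notation, but then, given Asymmetry and Accumulation, all other labels act as durations. The same applies to labels introduced for a different purpose, such as the distinction between default and deviant values [10]. It does not apply to accounts that reject Dependence, or that rank whole worlds by normality.

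Our theorems concern primitive effects, and definitions that see a model only through its equations in the actual context and the labels on its events. Composition and Asymmetry are stated for interventions that preserve the graph, as in [7]. Within this framework, one question left open is what happens when Asymmetry is dropped from Theorem 2. Counting a delay on any one of several clocks then becomes possible, and we do not know whether all remaining tests have this form. A second question concerns non-recursive models, where the inductions along the graph in Lemmas 1 and 8 are unavailable.
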